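# The capacity of bidirectional associative memory with chosen weight faults

Claude

*Autonomous unpublished manuscript*

**Abstract** Weight faults in associative networks are usually modelled as random, and they then lower the capacity. This paper asks what happens when the same faults are chosen with knowledge of the stored patterns. We consider Kosko's bidirectional associative memory (BAM) with layers of $n$ and $p=rn$ neurons, and require all of a library of uniformly random pairs to be fixed points. We may change each weight by a relative amount at most $\delta$, or open a fraction $\delta$ of the weights, or round each weight up or down to $t=\log_2(1/\delta)$ mantissa bits. If $\delta\to0$ and $\delta\ge n^{-1/2+\eta}$ for a fixed $\eta>0$, the capacity in all three cases is asymptotic to $\min(n,p)/(4\log(1/\delta))$. In this range, therefore, a shorter mantissa stores more pairs. With any fixed mantissa length $t\ge1$, a linear number of pairs can be stored. For libraries of size $o(n)$ that exceed $\min(n,p)/(2\log n)$ by a fixed factor, we also find the required noise level and rounding step with their exact leading constants.

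## 1 Introduction

The BAM of Kosko [1] stores pairs of bipolar patterns in a sum of outer products. Let $N$ be the size of its smaller layer. As in the Hopfield network [2], about $N/(2\log N)$ random pairs can be encoded before a typical pair ceases to be a fixed point [3]. Linear capacities are known for associative networks when errors in the recalled pattern are tolerated [4], or when the outer product rule is replaced by unrestricted training [5].

Hardware does not reproduce the weights exactly. Sompolinsky [6] studied noisy and nonlinear synapses. Leung, Sum and Ho [3] examined the BAM under multiplicative weight noise and open weight fault. They found that noise of variance $\sigma^2$ divides the capacity by $1+\sigma^2$, and that a fault rate $\epsilon$ multiplies it by $1-\epsilon$. They treated floating point rounding as independent multiplicative noise, so that a shorter mantissa gives a slightly smaller capacity.

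However, a rounding error need not be random. The computer that prepares the weights knows the library, and it may round each weight in either direction. It may likewise decide which connections to leave out. How many pairs can the BAM hold under the *best* fault of a given size?

The closest earlier work concerns chosen dilution. Using replica calculations, Bouten et al. [7] optimized connections and weights together, and López and Kinzel [8] studied a perceptron that learns by deleting some of its fixed random weights. Data-dependent rounding has been used to preserve the output of trained networks [9], with guarantees from discrepancy theory in [10]. Our problem differs in that the nominal weights already encode the library, the fault must improve on them, and each weight must serve both directions of recall.

Let $\delta$ be the size of the fault. For $\delta\to0$ with $\delta\ge n^{-1/2+\eta}$, we prove that the capacity is asymptotic to
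$$\frac{N}{4\log(1/\delta)},\qquad\text{which equals }\ \frac{N}{4t\log 2}\ \text{ for a $t$-bit mantissa.}$$
This exceeds $N/(2\log N)$ throughout the range, and does so by an unbounded factor when $t=o(\log n)$. To our knowledge, neither this law nor the finer thresholds of Theorem 2 were known.

Section 2 describes the BAM and the faults. Section 3 contains the analysis, Sect. 4 evaluates the formulas, and Sect. 5 concludes.

## 2 Background

### 2.1 The BAM model

The library consists of $m$ pairs $(X_h,Y_h)\in\{\pm1\}^n\times\{\pm1\}^p$. They form the columns of matrices $X$ and $Y$, whose rows are $x_i,y_j\in\{\pm1\}^m$. The nominal connection matrix is $W=YX^T$, so $w_{ji}=\langle y_j,x_i\rangle$. With an implemented matrix $\tilde W$, recall applies $\operatorname{sgn}(\tilde W\,\cdot)$ and $\operatorname{sgn}(\tilde W^T\cdot)$ in turn.

Fix $\kappa\in[0,1)$. We say that $\tilde W$ *stores the library* with margin $\kappa$ if
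$$y_{jh}(\tilde WX_h)_j>\kappa n\quad\text{and}\quad x_{ih}(\tilde W^TY_h)_i>\kappa p\qquad\text{for all }i,j,h. \tag{1}$$
For $\kappa=0$, this says that every pair is a fixed point, with no ties. All faults below may depend on the library.

### 2.2 Multiplicative weight noise

Here $\tilde w_{ji}=(1+b_{ji})w_{ji}$. The *peak level* is $\max|b_{ji}|$. The *rms level* is $(\operatorname{avg}b^2)^{1/2}$, where avg denotes the average over all $np$ positions.

### 2.3 Open weight fault

Here $\tilde w_{ji}\in\{0,w_{ji}\}$. The *fault rate* is the fraction of weights that are opened.

### 2.4 Low precision floating point

The representable numbers with a $t$-bit mantissa are $0$ and $\pm2^l(1+k2^{-t})$, with integers $l$ and $0\le k<2^t$. A *$t$-bit rounding* keeps each representable weight and replaces every other weight by one of its two representable neighbours.

## 3 Analysis on BAM with chosen weight fault

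### 3.1 Memory capacity of BAM

**(1) Assumptions and notation.**

- The library components are independent uniform signs, $p=rn$ with $r$ fixed, $N=\min(n,p)$ and $n\to\infty$. The parameters $m,\delta,t$ may depend on $n$.
- We fix $\eta\in(0,1/4]$. Positive constants $c,C$ may depend on $r,\kappa,\eta$ and on other quantities declared fixed. "W.h.p." means with probability tending to one.
- $Z,Z_1,Z_2$ are independent standard normal variables, and $\xi$ is a uniform sign vector. The symbol $\circ$ is the entrywise product. A *line* is a row or a column.
- A neuron $v$ is an index $j$, with fan-in $n_v=n$, or an index $i$, with $n_v=p$. Put $z_v=\sqrt{n_v/m}$, $\zeta_v=(1-\kappa)z_v$ and $z=\sqrt{N/m}$. The layers play symmetric roles, so we often treat only one.

Let $G=(g_{ji})=W/\sqrt m$ and $\Delta=(\tilde W-W)/\sqrt m$. Define a linear map $L$ by
$$(L\Delta)_{jh}=\frac{y_{jh}}{\sqrt n}\sum_i\Delta_{ji}x_{ih},\qquad (L\Delta)_{ih}=\frac{x_{ih}}{\sqrt p}\sum_j\Delta_{ji}y_{jh}. \tag{2}$$
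Put $u_{vh}=(LG)_{vh}-\kappa z_v$. Then (1) reads $u+L\Delta>0$. We call $a=(-u)_+$ the *deficit*. For such arrays, $a_v\in\mathbb R^m$ is the part belonging to neuron $v$, scalars are added entrywise, and norms are Euclidean. For matrices, $\|\cdot\|$ is the operator norm.

The results are expressed through
$$\tau^2=\frac mn\,\psi\Big((1-\kappa)\sqrt{\tfrac nm}\Big)+\frac mp\,\psi\Big((1-\kappa)\sqrt{\tfrac pm}\Big),\qquad \psi(x)=E(Z-x)_+^2 . \tag{3}$$
For $x\ge-2$ we have $\psi(x)\asymp(1+|x|)^{-3}e^{-x^2/2}$. Hence, as $m/n\to0$,
$$\log\frac1\tau\sim\frac{(1-\kappa)^2N}{4m},\qquad \psi(\zeta_v-1/z)\le C\psi(\zeta_v),\qquad \psi(\zeta_v-2)=o(\tau). \tag{4}$$

Besides the inequalities of Hoeffding, Bernstein and Khintchine, we use four standard results.

- **T1** [11]. A uniform $k\times m$ sign matrix $S$ satisfies $\|S^TS-kI\|\le C(\sqrt{k(m+s)}+m+s)$ with probability at least $1-2e^{-s}$.
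- **T2** [12]. If $F$ is convex and 1-Lipschitz, then $P(|F(\xi)-EF(\xi)|>s)\le Ce^{-cs^2}$.
- **T3** [13]. For unit vectors $b$, $P(\langle b,\xi\rangle>x)/P(Z>x)\to1$ uniformly as $(1+|x|)^3\|b\|_\infty\to0$.
- **T4** [14]. If $\xi'$ is a $\varrho$-correlated copy of $\xi$, with $0\le\varrho\le1$, then $EF(\xi)F(\xi')\le\|F\|_{1+\varrho}^2$.

**(2) Useful lemmas.** Lemmas 1 and 2 measure the deficit. Lemma 3 removes it by a small real change of the weights, and Lemma 4 makes that change discrete. Lemmas 5 and 6 identify the best change.

**Lemma 1** *Let $cn/\log n\le m\le3n$, and let $s\in[0,2]$ be nonrandom. W.h.p., uniformly in $v$,*
$$\|u_v-\zeta_v\|\le C\sqrt m,\qquad \|u_v-\zeta_v\|_\infty\le C\sqrt{\log n}, \tag{5}$$
$$\|(s-u_v)_+\|=(1+o(1))\sqrt{m\psi(\zeta_v-s)}+O(\log n). \tag{6}$$

*Proof* We have $u_j=\zeta_j+y_j\circ Jy_j$, where $J=(X^TX-nI)/\sqrt{nm}$ has zero diagonal. By T1, $\|J\|\le C$ w.h.p. For fixed $h$, the variables $\sqrt mJ_{hk}$, $k\ne h$, are independent normalized sums of $n$ signs. So w.h.p., for all $h$,
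$$\sum_kJ_{hk}^2=1+O\Big(\sqrt{\tfrac{\log n}m}\Big),\qquad \max_k|J_{hk}|=O\Big(\sqrt{\tfrac{\log n}m}\Big).$$
Condition on such an $X$. Hoeffding's inequality gives $\|Jy_j\|_\infty\le K:=C\sqrt{\log n}$, except with probability $n^{-10}$. This proves (5).

Note that $\zeta_j=O(\sqrt{\log n})$. Integrate the tail of $u_{jh}$, using T3 up to a large multiple of $\sqrt{\log n}$ and Hoeffding's inequality beyond it. This gives
$$E_{y_j}\|(s-u_j)_+\|^2=(1+o(1))\,m\psi(\zeta_j-s)+o(1). \tag{7}$$
For $y\in\mathbb R^m$, let $F(y)$ be the norm of the vector
$$\big((s-\zeta_j-Jy-K(1-y))_+,\ (s-\zeta_j+Jy-K(1+y))_+\big)\in\mathbb R^{2m}.$$
The function $F$ is convex and $C\sqrt{\log n}$-Lipschitz. Also, $F(y_j)=\|(s-u_j)_+\|$ whenever $\|Jy_j\|_\infty\le K$, and both sides are always $O(n)$. Thus $EF^2$ also satisfies (7). Now T2 and a union bound give (6). ∎

By (5), each neuron has at most $Cm/z^2$ indices $h$ with $u_{vh}\le\frac34\zeta_v$. Consequently,
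$$|\operatorname{supp}a_v|\le \frac{Cm}{z^2},\qquad \|(s-u_v)_+-a_v\|\le \frac{Cs\sqrt m}{z}\quad\text{for }0\le s\le\tfrac34\zeta_v. \tag{8}$$

**Lemma 2** *Let $m$ be as in Lemma 1. Let $e$ be a nonrandom function with $|e(g)|\le\delta|g|$, applied entrywise. There is a number $\mu$ with $|\mu|\le\delta$ such that w.h.p. $\|(Le(G))_v-\mu z_v\|\le C\delta\sqrt m$ for all $v$.*

*Proof* The vectors $e(g_{ji})\,y_j\circ x_i$, $i\le n$, are independent and identically distributed. By symmetry, each coordinate has mean $\mu/\sqrt m$, where $\mu=E[g_{ji}e(g_{ji})]$. Their projections on a unit vector have subexponential norm at most $C\delta$. Apply Bernstein's inequality on a $\frac12$-net of the sphere of size $5^m$. The sum is then within $C\delta\sqrt{nm}$ of its mean, except with probability $2e^{-m}$. Divide by $\sqrt n$ and take a union bound. ∎

The next lemma is a two-sided relative of Kashin's representation [15]. The added difficulty is that the demands of the two layers might cancel. They cannot, because the dual variables are nonnegative.

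**Lemma 3** *There are $\alpha_0,\theta,C_0>0$ such that the following holds w.h.p. when $m\le\alpha_0n$. Let $\mathcal E$ be any set of positions omitting at most $\theta N$ positions of each line. Let $\delta>0$, and let $q$ be any array with $\|q_v\|\le\delta\sqrt n$ for all $v$. Then some $\Delta$ supported on $\mathcal E$ has $\max|\Delta_{ji}|\le C_0\delta$ and $L\Delta\ge q$.*

*Proof* If there is no such $\Delta$, separation gives an array $\lambda\ge0$ with
$$C_0\delta\sum_{\mathcal E}|(L^T\lambda)_{ji}|<\langle\lambda,q\rangle\le\delta\sqrt n\sum_v\|\lambda_v\|.$$
It therefore suffices to prove
$$\sum_{\mathcal E}|(L^T\lambda)_{ji}|\ge c\sqrt n\sum_v\|\lambda_v\|\qquad\text{for all }\lambda\ge0. \tag{9}$$

Take $\alpha_0$ and $\theta$ small. By T1 and a union bound, w.h.p. the singular values of $X/\sqrt n$ and $Y/\sqrt p$ lie in $[0.99,1.01]$, and any set of at most $2\theta N$ rows of either matrix has norm at most $0.01$.

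Write $L^T\lambda=R+R'$. Row $j$ of $R$ is $X(y_j\circ\lambda_j)/\sqrt n$, and column $i$ of $R'$ is $Y(x_i\circ\lambda_i)/\sqrt p$. Thus row $j$ of $R$ has norm within 1% of $\|\lambda_j\|$, and any $2\theta N$ of its entries have norm at most $0.01\|\lambda_j\|$. The columns of $R'$ behave likewise.

*Step 1: no cancellation.* We have $\langle R,R'\rangle=\sum_{h,k}P_{hk}P'_{kh}$, where
$$P_{hk}=\frac1{\sqrt p}\sum_j\lambda_{jh}y_{jh}y_{jk},\qquad P'_{kh}=\frac1{\sqrt n}\sum_i\lambda_{ik}x_{ik}x_{ih}.$$
The terms with $h=k$ are nonnegative.

For fixed $h$, the matrix $S=(y_{jh}y_{jk})_{j,\,k\ne h}$ has independent uniform signs. For a unit vector $b$, the function $\|(Sb)_+\|$ is convex and 1-Lipschitz in $S$, with mean square $p/2$. Use T2 on a net of mesh $0.005$. For small $\alpha_0$, this gives $\sup_b\|(Sb)_+\|\le0.72\sqrt p$ for all $h$, w.h.p. Since $\lambda\ge0$, it follows that
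$$\sum_{k\ne h}P_{hk}^2\le0.72^2\sum_j\lambda_{jh}^2.$$
The same holds for $P'$. Hence $2\langle R,R'\rangle\ge-0.52\|\lambda\|^2$, and
$$0.67\|\lambda\|\le\|L^T\lambda\|_F\le2\|\lambda\|. \tag{10}$$

*Step 2: heavy neurons.* Normalize $\sum_v\|\lambda_v\|=n$. Call $v$ *heavy* if $\|\lambda_v\|>K_1$, where $K_1$ is a large constant. There are at most $n/K_1\le\theta N$ heavy neurons.

From row $j$ of $R$, delete the positions outside $\mathcal E$ and the $\lfloor\theta N\rfloor$ largest entries in absolute value. What remains has norm at least $0.98\|\lambda_j\|$ and entries at most $C\|\lambda_j\|/\sqrt n$. Its $\ell_1$ norm is thus at least $c\sqrt n\|\lambda_j\|$, with $c$ independent of $K_1$.

Suppose that the heavy rows contribute at least $n/4$ to $\sum_v\|\lambda_v\|$. Sum over these rows only, and bound each column of $R'$ by Cauchy–Schwarz. The left side of (9) is at least
$$cn^{3/2}/4-1.01\,n\sqrt{n/K_1},$$
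which suffices for large $K_1$. Heavy columns are treated in the same way.

*Step 3: light neurons.* Otherwise, let $\lambda'$ be $\lambda$ with the heavy neurons set to zero. Then $cn\le\|\lambda'\|^2\le K_1n$, and $L^T\lambda'=L^T\lambda$ off the heavy lines. Let $R,R'$ now refer to $\lambda'$.

Discard the positions outside $\mathcal E$ or on heavy lines. Each nonzero row of $R$ and each nonzero column of $R'$ loses at most $2\theta N$ entries. The discarded part of $L^T\lambda'$ therefore has Frobenius norm at most $0.02\|\lambda'\|$.

Next discard the positions where $|L^T\lambda'|>K_2/\sqrt n$. By (10), there are at most $4K_1n^2/K_2^2$ of them. So at most $CK_1n/K_2^2$ lines contain more than $\theta N$ of them. For a large constant $K_2$, those rows of $R$ and columns of $R'$ contribute norm at most $0.1\|\lambda'\|$. The other lines contribute at most $0.02\|\lambda'\|$.

By (10), the remaining entries have norm at least $0.5\|\lambda'\|$. Each is at most $K_2/\sqrt n$ in absolute value, so their $\ell_1$ norm is at least $cn^{3/2}$. This proves (9). ∎

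The next lemma is a discrepancy bound of Spencer's type [16]. Its proof adapts the barrier method of Bansal, Laddha and Vempala [17] (see also [18]), with a separate barrier for each neuron.

**Lemma 4** *Let $s^0$ assign a number in $[-1,1]$ to each edge of a finite graph. Each vertex $v$ has $M\ge1$ linear forms $\ell_{vh}$ in its incident edges, with coefficients in $[-1,1]$. Suppose that $\sum_{e\ni v}(1-(s^0_e)^2)\le V$ for all $v$, where $V\ge1$. Then some sign vector $s$ satisfies $|\ell_{vh}(s-s^0)|\le C(MV)^{1/4}$ for all $v,h$.*

*Proof* Add the negatives of the forms. Put $\Lambda=(MV)^{1/4}$, $T=2M/\Lambda^2$ and $\Gamma=200\sqrt T$. Define
$$V_v(s)=1+\sum_{e\ni v}(1-s_e^2),\qquad q_{vh}(s)=\Lambda+\Gamma\big(\sqrt{V_v(s^0)}-\sqrt{V_v(s)}\big)-\ell_{vh}(s-s^0).$$
Call a point $s$ of the cube *safe for $v$* if all $q_{vh}(s)>0$ and $\sum_hq_{vh}(s)^{-2}\le T$. This condition is closed, holds at $s^0$, and implies $|\ell_{vh}(s-s^0)|\le401\Lambda$.

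Start at $s^0$ with all vertices active. Consider the points that are safe for all active vertices and keep the current $\pm1$ coordinates, and move to one of largest norm. Let $k_v$ be the number of fractional edges at $v$. We claim that some active $v$ has $k_v\le100$. Deactivate it and repeat; afterwards its forms change by at most 200. When no vertex is active, round the remaining edges arbitrarily. Thus the claim proves the lemma.

Suppose that $k_v>100$ for every active $v$. We seek a direction $\phi\ne0$ on the fractional edges whose restriction $\phi_v$ to each active $v$ satisfies the following conditions.

1. $\langle s,\phi_v\rangle=0$ and $\sum_hq_{vh}^{-3}\ell_{vh}(\phi)=0$.
2. $\ell_{vh}(\phi)=0$ whenever $q_{vh}^2<k_v/(10T)$.
3. $\phi_v$ is orthogonal to the eigenvectors of the quadratic form $\sum_hq_{vh}^{-3}\ell_{vh}^2$ on $\mathbb R^{k_v}$ whose eigenvalues exceed $10\sum_hq_{vh}^{-3}$.

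By safety, condition 2 imposes at most $k_v/10$ equations. The trace shows the same for condition 3. The total is below $\sum_vk_v/4$, which is at most half the number of fractional edges. So $\phi$ exists.

Along $s+\vartheta\phi$, the sum $\sum_hq_{vh}^{-2}$ has no term linear in $\vartheta$. Since $V_v\le2k_v$, its quadratic coefficient is
$$\sum_h\Big(\frac{3\ell_{vh}(\phi)^2}{q_{vh}^4}-\frac{\Gamma\|\phi_v\|^2}{q_{vh}^3\sqrt{V_v}}\Big)\le\Big(30\sqrt{10}-\frac{200}{\sqrt2}\Big)\sqrt{\frac T{k_v}}\,\|\phi_v\|^2\sum_hq_{vh}^{-3}.$$
This is negative unless $\phi_v=0$, in which case nothing changes at $v$. So both points $s\pm\vartheta\phi$ are safe for small $\vartheta$. One of them has larger norm, a contradiction. ∎

Now let $(d_{ji})=L^Ta/\tau$. Explicitly,
$$d_{ji}=\langle A_j,x_i\rangle+\langle B_i,y_j\rangle,\qquad A_j=\frac{y_j\circ a_j}{\tau\sqrt n},\qquad B_i=\frac{x_i\circ a_i}{\tau\sqrt p}.$$

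**Lemma 5** *Let $m\le3n$ and $\tau\ge n^{-1/2+\eta}$. There is an event $\mathcal G$ of probability $1-o(1)$ on which every $\Delta$ with $u+L\Delta\ge0$ satisfies*
$$\operatorname{avg}(d\Delta)\ge(1-o(1))\tau. \tag{11}$$
*Moreover, $E[|d_{ji}|^k;\mathcal G]\le(C\sqrt k)^k$ for all $k\ge1$.*

*Proof* By (4), Lemma 1 applies. Let $\mathcal G$ be the event that its conclusions hold for $s=0$ and $s=2$, and that $\max|g_{ji}|\le3\sqrt{\log n}$. Let $s_A^2$ and $s_B^2$ be the two terms of (3) divided by $\tau^2$, so that $s_A^2+s_B^2=1$. On $\mathcal G$, uniformly in $i,j$,
$$\|A_j\|=s_A+o(1),\qquad\|B_i\|=s_B+o(1),\qquad\|A_j\|_\infty+\|B_i\|_\infty=o(1). \tag{12}$$
In particular, $\|a\|^2=(1+o(1))np\tau^2$. Now (11) follows from $\langle a,L\Delta\rangle\ge-\langle a,u\rangle=\|a\|^2$.

Fix $j$ and put $u'_{ih}=u_{ih}-x_{ih}y_{jh}g_{ji}/\sqrt p$. Define $B'_i$ from $u'_i$ as $B_i$ is defined from $u_i$. By (2), $B_i'=B'(x_i)$ for a function $B'$ determined by the rows of $Y$ other than $y_j$.

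On $\mathcal G$, the vectors $B_i$ and $B_i'$ differ only where $u_{ih}\le1$. The number of such $h$ is at most $\|(2-u_i)_+\|^2$. By (4) and (6), this is $O(\tau n)$, and it is $o(\tau n)$ if $m/n\to0$. Therefore
$$\|B_i-B_i'\|\le\frac{|g_{ji}|\sqrt m}{\tau p}=o(1),\qquad\|B_i-B_i'\|_1\le C|g_{ji}|, \tag{13}$$
and $C$ may be replaced by $o(1)$ if $m/n\to0$. So on $\mathcal G$,
$$|\langle B_i,y_j\rangle|\le|\langle B_i',y_j\rangle|\,1\{\|B_i'\|\le2\}+C|g_{ji}|.$$
Since $B'_i$ is independent of $y_j$, Khintchine's inequality bounds the moments of the right side. The term $\langle A_j,x_i\rangle$ is symmetric. ∎

The sharp results hold under the condition
$$m/n\to0,\qquad\tau\ge n^{-1/2+\eta}. \tag{R}$$
For $\kappa=0$ and a suitable $\eta$, this covers any $m=o(n)$ that exceeds $N/(2\log n)$ by a fixed factor. The next proof uses the idea that noise-sensitive functions are nearly uncorrelated with noise-stable ones [19].

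**Lemma 6** *Assume* (R).

*(a) The empirical distribution of $(g_{ji},d_{ji})$ converges weakly, in probability, to that of $(Z_1,Z_2)$.*

*(b) Fix a smooth compactly supported $f$, and put $\beta_k=E[Z_kf(Z_1,Z_2)]$. W.h.p. there is a matrix $F$ with $|F_{ji}|\le\sup_d|f(g_{ji},d)|$, equal to $f(g_{ji},d_{ji})$ outside $o(n)$ lines, such that*
$$\max_v\|(LF)_v-\beta_1z_v-\beta_2a_v/\tau\|=o(\sqrt n). \tag{14}$$

*Proof* Write $\iota=\sqrt{-1}$ and fix $K$. Consider the test functions $\chi(x)=\varphi(x)e^{\iota\langle U,x\rangle}$, where $\|U\|\le K$ and $\varphi$ is either $1$ or $\langle b,\cdot\rangle$ with $\|b\|\le1$. If $H$ is bounded by 2 and independent of $X$, then
$$\sup_\chi\Big|\frac1n\sum_i\chi(x_i)H(x_i)-E_\xi\chi(\xi)H(\xi)\Big|\to0\quad\text{in probability}. \tag{15}$$
Indeed, for one $\chi$ a fixed deviation has probability $e^{-cn}$. Both terms are $O(1)$-Lipschitz in $(U,b)$ when $\|X\|\le2\sqrt n$. A net of fixed mesh has $e^{O(m)}=e^{o(n)}$ points.

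*Step 1: all rows.* Fix $\omega\in\mathbb R^2$ and put $U_j=\omega_1y_j/\sqrt m+\omega_2A_j$. By (8), $\langle A_j,y_j\rangle/\sqrt m=O(1/z)$. So (12) gives $\|U_j\|^2=\omega_1^2+\omega_2^2s_A^2+o(1)$ and $\|U_j\|_\infty=o(1)$. We use
$$Ee^{\iota\langle U,\xi\rangle}=\prod_k\cos U_k,\qquad E\xi_he^{\iota\langle U,\xi\rangle}=\iota\tan U_h\prod_k\cos U_k.$$
With (15) for $H=1$, these give w.h.p., uniformly in $j$,
$$\frac1n\sum_ie^{\iota\langle U_j,x_i\rangle}\,e^{-\omega_2^2s_B^2/2}\,(1,x_i)=e^{-|\omega|^2/2}(1,\iota U_j)+o(1). \tag{16}$$
The error is measured in the Euclidean norm of $\mathbb C^{1+m}$.

*Step 2: a typical row.* Fix $j$. We show that (16) still holds in probability when $e^{-\omega_2^2s_B^2/2}$ is replaced by $e^{\iota\omega_2\langle B_i,y_j\rangle}$. By (13), we may use $B'(x_i)$ in place of $B_i$. By (15), it is then enough to show that $\sup_\chi|E_\xi\chi H|\to0$ in probability, where
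$$H(x)=e^{\iota\omega_2\langle B'(x),y_j\rangle}-e^{-\omega_2^2s_B^2/2}.$$

Fix $\varrho\in(0,1)$. Let $\xi'$ and $\xi''$ be $\varrho$-correlated and $\varrho^2$-correlated copies of $\xi$. For a typical $Y$, Chebyshev's inequality gives $P_\xi(B'_h(\xi)\ne0)\le C/z^2$ for each coordinate $h$. Also, (7) and the first inequality in (13) give $E_\xi\|B'(\xi)\|^2\le C$. By T4 and Hölder's inequality,
$$E_{\xi,\xi''}\sum_h|B'_h(\xi)B_h'(\xi'')|\le C\,(C/z^2)^{(1-\varrho^2)/(1+\varrho^2)}\to0.$$
Thus $B'(\xi)$ and $B'(\xi'')$ are asymptotically orthogonal in probability. Each is distributed as $B'_i$, so it has norm $s_B+o(1)$ and entries $o(1)$.

The pair is independent of $y_j$. Averaging over $y_j$ with the product of cosines gives
$$E\,H(\xi)\overline{H(\xi'')}=(1-2+1)e^{-\omega_2^2s_B^2}+o(1)=o(1).$$
The left side equals $E\|T_\varrho H\|_2^2$, where $T_\varrho H(\xi)=E_{\xi'}[H(\xi')\mid\xi]$. On the other hand, $E|\chi(\xi)-\chi(\xi')|\le(1+K)\sqrt{2(1-\varrho)}$. Hence
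$$\sup_\chi|E_\xi\chi H|\le\|T_\varrho H\|_2+2(1+K)\sqrt{2(1-\varrho)}.$$
Let $n\to\infty$ and then $\varrho\to1$. We have shown that, in probability,
$$\frac1n\sum_ie^{\iota(\omega_1g_{ji}+\omega_2d_{ji})}(1,x_i)=e^{-|\omega|^2/2}(1,\iota U_j)+o(1). \tag{17}$$
Averaging the first coordinate over the exchangeable rows proves (a).

*Step 3: the matrix $F$.* Integrate (17) against the Fourier transform of $f$. On $\mathcal G\cap\{\|X\|\le2\sqrt n\}$ the errors are at most $C(1+|\omega|)$, so dominated convergence applies. Since $E\partial_kf(Z_1,Z_2)=\beta_k$,
$$\frac1n\sum_if(g_{ji},d_{ji})\,x_i=\beta_1y_j/\sqrt m+\beta_2A_j+o(1) \tag{18}$$
in probability. By Markov's inequality, w.h.p. (18) holds uniformly outside a set of $o(n)$ bad rows. Integrating (16) instead shows that (18) holds for *every* row if $f(g_{ji},d_{ji})$ is replaced by the smoothed value $E_Zf(g_{ji},\langle A_j,x_i\rangle+s_BZ)$. The analogous statements hold for columns.

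Let $F$ take the row-smoothed values on bad rows, the column-smoothed values on the rest of the bad columns, and the values $f(g_{ji},d_{ji})$ elsewhere. Each line differs in $o(n)$ bounded entries from one satisfying (18) or its column analogue. Since $\|X\|\le2\sqrt n$ and $\|Y\|\le2\sqrt p$, those entries contribute $o(1)$. Multiplying (18) entrywise by $\sqrt n\,y_j$ gives (14). ∎

**(3) Memory capacity.** We first give a sufficient condition that includes linear loads.

**Theorem 1** *There are $\alpha,C_1>0$ with the following property. Suppose that $m\le\alpha n$ and*
$$\max(C_1\tau,\ n^{-1/2+\eta})\le\delta\le(1-\kappa)/2.$$
*Then w.h.p. the library can be stored with margin $\kappa$ in each of these ways:*

*(i) by multiplicative noise of peak level at most $\delta$;*

*(ii) by opening at most a fraction $\delta$ of the weights of each neuron;*

*(iii) by a $t$-bit rounding, if $\delta=2^{-t}$.*

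*Proof* Suppose first that $m<cn/\log n$, with $c$ small. By Hoeffding's inequality, w.h.p. all $u_{vh}\ge\zeta_v-3\sqrt{\log n}$, so $W$ itself works in (i) and (ii). For (iii), round the weights independently and without bias. Since $\sum_ig_{ji}^2\le\|X\|^2\le4n$, the same inequality gives $|L\Delta|\le C\sqrt{\log n}$ everywhere. This suffices for small $c$.

Now let $m\ge cn/\log n$. Choose $K$ with $P(1/K\le|Z|\le K)$ close to one. Let $\mathcal E$ consist of the positions with $1/K\le|g_{ji}|\le K$, omitting the representable weights in case (iii). There are $O(2^t)=o(\sqrt m)$ representable values in that range, and each has probability $O(m^{-1/2})$. The entries of any one line are independent. So w.h.p. this omission affects $o(n)$ positions per line, and Lemma 3 applies to $\mathcal E$.

Put $\tau'=\tau+(\log n)/\sqrt n$. Then $\|a_v\|\le C\tau'\sqrt n$. We can make $\tau'/\delta$ as small as we wish by increasing $C_1$.

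(i) Apply Lemma 3 to $q=(\tau'-u)_+$, using (8). We obtain $u+L\Delta>0$, with $\Delta$ supported on $\mathcal E$ and $|\Delta_{ji}|\le C\tau'\le\delta/K$.

(ii) We may reduce $\delta$ to its lower bound. Then $\delta^{1/4}z$ is as small as we wish for small $\alpha$ and large $n$. Put $e(g)=-\delta g/4$ on $\mathcal E$ and $e(g)=0$ elsewhere. By Lemmas 1 and 2 and (4),
$$\big\|\big(\tfrac1{2z}-u_v-(Le(G))_v\big)_+\big\|\le\|(1/z-u_v)_+\|+C\delta\sqrt m\le C(\tau'+\delta\sqrt\alpha)\sqrt n.$$
Lemma 3 removes this shortfall by a correction with entries at most $\delta/(4K)$. The total change on $\mathcal E$ then has the form $-g_{ji}(1-s^0_{ji})/2$, with $s^0_{ji}\in[1-\delta,1]$.

Apply Lemma 4 on $\mathcal E$ with $V=2\delta\max(n,p)$. At each neuron, use the $m$ forms from (2), rescaled to have coefficients $\pm g_{ji}/K$, together with the sum of the variables. Open the weights with $s_{ji}=-1$. Each entry of $L\Delta$ moves by at most $C\delta^{1/4}<1/(2z)$. Each neuron loses at most $\delta n_v/2+C\sqrt n\le\delta n_v$ weights.

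(iii) On $\mathcal E$, write the two permitted values of $\Delta_{ji}$ as $e(g_{ji})\pm\gamma(g_{ji})$. Elsewhere round toward zero, and call that change $e(g_{ji})$. Then $|e(g)|\le\delta|g|$, and $\delta/(4K)\le\gamma\le K\delta$ on $\mathcal E$.

By Lemma 4, values in the intervals $[e-\gamma,e+\gamma]$ can be moved to endpoints while changing each entry of $L\Delta$ by at most $C_2\delta$. For small $\alpha$ we have $2C_2\delta+\delta z_v\le\frac34\zeta_v$. So Lemma 2 and (8) give
$$\|(2C_2\delta-u_v-(Le(G))_v)_+\|\le C(\tau'+\delta\sqrt\alpha)\sqrt n.$$
Lemma 3 removes this shortfall by a correction with entries at most $\delta/(4K)$, which stays inside the intervals. Moving to endpoints leaves $u+L\Delta\ge C_2\delta>0$. ∎

For $\kappa=0$, Theorem 1 shows that any fixed positive noise level, any fixed positive fault rate, or any fixed $t\ge1$ permits a linear number of pairs.

For the sharp rounding threshold, put
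$$[g]_m=2^{\lfloor\log_2(\sqrt m|g|)\rfloor}/\sqrt m,\qquad[0]_m=0,\qquad\Omega_m=E[Z]_m.$$
Since $|g|/2\le[g]_m\le|g|$, the number $\Omega_m$ lies between two positive constants.

**Theorem 2** *Assume* (R) *and fix $\nu>0$. The following statements about storage with margin $\kappa$ hold w.h.p.*

*(i) The infimum of the rms levels that store the library is $(1+o(1))\tau$. The infimum of the peak levels is $(\pi/2+o(1))\tau$.*

*(ii) The least open fault rate lies between $c\tau/\log(1/\tau)$ and $C\tau$.*

*(iii) Let $2^{-t}\le(1-\kappa)/2$. Some $t$-bit rounding stores the library if $2^{-t}\Omega_m\ge(1+\nu)\sqrt{2\pi}\,\tau$. None does if $2^{-t}\Omega_m\le(1-\nu)\sqrt{2\pi}\,\tau$.*

*Proof* It suffices to argue along subsequences on which $\log_2\sqrt m$ converges modulo 1. Then $[g]_m$ converges to a step function, uniformly on compact sets avoiding $0$ and its jumps.

*Necessity.* Lemma 6(a) and the moment bound of Lemma 5 give, in probability,
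$$\operatorname{avg}g^2d^2\to1,\qquad\operatorname{avg}|gd|\to2/\pi,\qquad\operatorname{avg}([g]_m|d|)=\Omega_m\sqrt{2/\pi}+o(1).$$
For multiplicative noise, $\Delta=b\circ G$. So (11) gives both lower bounds in (i), the first by Cauchy–Schwarz.

For a fault rate $\epsilon$, take $k=\lceil\log(1/\tau)\rceil$. By Lemma 5 and Markov's inequality, $(\operatorname{avg}|gd|^k)^{1/k}\le Ck$ w.h.p. Hölder's inequality and (11) give $\tau\le Ck\epsilon^{1-1/k}$. Hence $\epsilon\ge c\tau/k$.

For rounding, write $\Delta=e(g)\pm\gamma(g)$ at all positions, where $|e(g)|\le2^{-t}|g|$ and $0\le\gamma(g)\le2^{-t-1}[g]_m$. Lemma 2 and the support bound in (8) give
$$|\operatorname{avg}(d\,e(G))|=\frac{|\langle a,Le(G)\rangle|}{np\tau}\le C2^{-t}\sqrt{m/n}.$$
Thus every rounding has $\operatorname{avg}(d\Delta)\le2^{-t}(\Omega_m/\sqrt{2\pi}+o(1))$. Comparison with (11) proves the negative statement in (iii).

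*Sufficiency.* The upper bound in (ii) follows from Theorem 1. The other bounds share one construction.

Fix a smooth compactly supported $f$, vanishing near $g=0$, with $\beta_2\ge1$. Let $F$ be given by Lemma 6, and let $|e(g)|\le C\tau|g|$. Fix $C_3>0$. By (14) and Lemma 2, for some $s=O(\tau z)$,
$$\|(C_3\tau-u_v-(L(e(G)+\tau F))_v)_+\|\le\|(s-u_v-a_v)_+\|+o(\tau\sqrt n).$$
Since $(s-u-a)_+=(s-u)_+-a$, (8) shows that the right side is $o(\tau\sqrt n)$. Choose $\mathcal E$ as in Theorem 1, with $K$ large enough for the support of $f$. Lemma 3 gives a matrix $\Delta'$ supported on $\mathcal E$ with
$$u+L(e(G)+\tau F+\Delta')\ge C_3\tau,\qquad\max|\Delta'_{ji}|=o(\tau). \tag{19}$$

For (i), take $e=0$. For the rms level, let $f$ be $(1+\nu)g^2d$ times a smooth cutoff with values in $[0,1]$, chosen so that $\beta_2>1$. The ratios $F_{ji}/g_{ji}$ are bounded, so the bad lines are negligible. The rms level is at most $(1+\nu+o(1))\tau$. For the peak level, cut off $(1+\nu)\frac\pi2|g|\operatorname{sgn}d$ instead, with the cutoff also vanishing near $d=0$. As $\nu$ is arbitrary, (i) follows.

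For (iii), Theorem 1 covers $2^{-t}\ge C\tau$. We may therefore assume that $2^{-t}/\tau$ converges to a finite positive limit. Then $2^{-t-1}[g]_m/\tau$ converges to a step function $\gamma_\infty$ with $E[\gamma_\infty(Z_1)|Z_2|]\ge1+\nu$.

Cut off $(1-\nu')\gamma_\infty(g)\operatorname{sgn}d$ smoothly away from its discontinuities. For small $\nu'>0$, this gives an $f$ with $\beta_2>1$. Take $e$ and $\gamma$ as in Theorem 1(iii), and set $F=0$ at representable weights. This changes $o(n)$ entries per line, so it preserves (14).

In (19) we now have $|\tau F+\Delta'|\le\gamma$ on $\mathcal E$ for large $n$, and $\tau F+\Delta'=0$ elsewhere. Lemma 4 moves these values to endpoints at a cost $O(\tau)$ in each entry of $L\Delta$. A large $C_3$ absorbs that cost. ∎

**Theorem 3** *Let $\delta\to0$ with $\delta\ge n^{-1/2+\eta}$. Let $\delta$ be the permitted rms level, peak level or open fault rate, or let $\delta=2^{-t}$ for $t$-bit rounding. Put*
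$$m^*=\frac{(1-\kappa)^2\min(n,p)}{4\log(1/\delta)},$$
*and fix $\nu\in(0,1)$. If $m\le(1-\nu)m^*$, then w.h.p. some permitted fault stores the library with margin $\kappa$. If $m\ge(1+\nu)m^*$, then w.h.p. none does.*

*Proof* In the first case, (4) gives $\tau=o(\delta)$, and Theorem 1 applies. In the second case, passing to subsequences leaves three possibilities.

If $m/n\to0$, then (4) gives $\tau\ge\delta^{1/(1+\nu)+o(1)}$. So (R) holds, $\delta=o(\tau/\log(1/\tau))$, and Theorem 2 applies.

If $cn\le m\le3n$, then $\tau$ is bounded below. In every model, $\Delta=b\circ G$ with $\operatorname{avg}b^2\le\delta$. Hence $\operatorname{avg}(d\Delta)\le(\delta\operatorname{avg}g^2d^2)^{1/2}$, which tends to zero in probability by Lemma 5. This contradicts (11).

If $m>3n$, we use Cover's bound [20]: at most $2\sum_{k<n}\binom{m-1}k=o(2^m)$ labellings of $m$ vectors in $\mathbb R^n$ are strictly separable by a hyperplane through the origin. W.h.p. $y_1$ is not such a labelling of $X_1,\dots,X_m$, so no matrix satisfies (1). ∎

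### 3.2 Error correction

A positive margin costs the factor $(1-\kappa)^2$ in Theorem 3 and gives tolerance to input errors. All matrices constructed above satisfy $|\tilde w_{ji}|\le2|w_{ji}|$.

**Proposition 1** *Let $\kappa>0$ and $m\le3n$. Suppose that w.h.p. $\tilde W$ stores the library with margin $\kappa$ and satisfies $|\tilde w_{ji}|\le2|w_{ji}|$. Flip the bits of a given library pattern independently with probability $\rho\le\min\{1/4,\ cn/(m\log n)\}$, where $c$ is small. Then w.h.p. one pass in each direction recalls the correct pair.*

*Proof* W.h.p. $\sum_iw_{ji}^2\le m\|X\|^2\le Cnm$ for all $j$, and $\max|w_{ji}|\le3\sqrt{m\log n}$. Condition on such a library and present the noisy $X_h$. The net input of neuron $j$, multiplied by $y_{jh}$, has mean at least $\kappa n/2$ and variance at most $C\rho nm$. By Bernstein's inequality, it is nonpositive with probability at most $n^{-2}$. So w.h.p. the forward pass gives $Y_h$, and by (1) the backward pass gives $X_h$. A noisy $Y_h$ is treated in the same way. ∎

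### 3.3 Summary

The table takes $\kappa=0$. Its middle column concerns a typical pair. Its last column concerns all pairs at once, and assumes that $\sigma$, $\epsilon$ or $2^{-t}$ tends to zero and is at least $n^{-1/2+\eta}$.

| Fault | Random fault, as analysed in [3] | Chosen fault |
|---|---|---|
| Noise of rms level $\sigma$ | $\dfrac{N}{2(1+\sigma^2)\log N}$ | $\dfrac{N}{4\log(1/\sigma)}$ |
| Open fault rate $\epsilon$ | $\dfrac{(1-\epsilon)N}{2\log N}$ | $\dfrac{N}{4\log(1/\epsilon)}$ |
| $t$-bit mantissa | $\dfrac{N}{2(1+4^{-t}/3)\log N}$ | $\dfrac{N}{4t\log2}$ |

The exponent $1/2$ is the natural limit for rounding. If $t\ge(\frac12+\eta)\log_2n$ and $m\le3n$, then w.h.p. all weights are integers smaller than $2^t$ in absolute value. They are all representable, so no choice remains.

## 4 Numerical example

Take $n=p$ and $\kappa=0$. Then $\tau=\sqrt{2\psi(z)}/z$, and numerically $\Omega_m\approx0.576$. The leading terms of Theorem 2 are as follows.

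| $m/n$ | rms level $\tau$ | peak level $\pi\tau/2$ | largest $t$ with $2^{-t}\Omega_m\ge\sqrt{2\pi}\,\tau$ |
|---|---|---|---|
| 1/9 | $6.7\times10^{-3}$ | $1.1\times10^{-2}$ | 5 |
| 1/16 | $6.2\times10^{-4}$ | $9.8\times10^{-4}$ | 8 |
| 1/25 | $3.9\times10^{-5}$ | $6.2\times10^{-5}$ | 12 |

These values evaluate formulas proved for $m/n\to0$. They are neither simulations nor guarantees at the listed loads.

## 5 Conclusion

This paper studied a BAM with a random library whose weight faults are chosen by the designer. For faults of size $\delta\to0$ with $\delta\ge n^{-1/2+\eta}$, multiplicative noise, open weights and floating point rounding all give the asymptotic capacity $\min(n,p)/(4\log(1/\delta))$. Under (R), the required noise level and rounding step are determined with their leading constants.

Three matters remain open. The least open fault rate is determined only within a factor of order $\log(1/\tau)$, although this gap does not affect the capacity law. For a fixed fault size, we proved linear capacity but did not find its exact coefficient. Finally, at linear load Proposition 1 corrects on the order of $n/\log n$ random errors, and we have not shown that a fixed fraction of errors can be corrected.
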